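\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Minimal $\mathcal L^p$-Densities under Dependent Weights:\\ a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guasoni, Mayerhofer and Zhao identify the least $\cL^p$-norm, $1<p<\infty$, of a function on the $n$-dimensional cube with given marginals through a system of nonlinear integral equations. We replace Lebesgue measure by a probability density. For every strictly positive density, the solution of least energy gives the sharp bound. For every density whose tail-dependence coefficient $\kappa$ satisfies $(n-1)\kappa^{p-1}<1$, the system is solvable for all compatible data and every finite-energy solution gives the sharp bound. This threshold for $\kappa$ is optimal for all $n\ge2$ and all $p$. For strictly positive densities, finite-energy solutions are unique up to constants if $n=2$, while for $n\ge 3$ uniqueness can fail on the threshold itself.
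\end{abstract}

\section{Introduction}

This paper obtains sharp lower bounds for $\cL^p$-functions of $n$ dependent variables in terms of their marginals, and determines how much tail dependence the associated integral equations tolerate. Let $1<p<\infty$ and $q=p/(p-1)$. For Lebesgue measure $\mu$ on $[0,1]^n$, Guasoni, Mayerhofer and Zhao \cite[Theorem 2.5]{GMZ} prove that
\begin{equation}\label{eq:bound}
\int |g|^p\,d\mu\ \ge\ \int|\overline\Phi|^q\,d\mu,\qquad \overline\Phi(\xi)=\sum_{i=1}^n\Phi_i(\xi_i),
\end{equation}
where the potentials $\Phi_i$ are determined, up to constants, by requiring that $\sign(\overline\Phi)|\overline\Phi|^{q-1}$ have the same marginals as $g$. (We absorb their factor $1/n$ into the potentials.) For a general probability measure $\mu$, define
\begin{equation}\label{eq:kappa}
\kappa=\lim_{\delta\downarrow0}\ \sup\left\{\frac{\mu(E_1)+\dots+\mu(E_n)}{\mu(E_1\cup\dots\cup E_n)}-1\ :\ E_i\in\sigma(\xi_i),\ \ 0<\sum_{i=1}^n\mu(E_i)\le\delta\right\},
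\end{equation}
with $\sup\emptyset=0$. Thus $\kappa\in[0,n-1]$ is the largest expected number of further rare events, given that at least one occurs. Our main result is that the theorem of \cite{GMZ} extends to every measure with a density for which
\begin{equation}\label{eq:threshold}
(n-1)\,\kappa^{\,p-1}<1.
\end{equation}
The equations are then solvable for all compatible data, all finite-energy solutions have the same sum and have potentials in $\cL^q$, and \eqref{eq:bound} holds and is sharp. No weaker condition on $\kappa$ suffices, for any $n$ and $p$. Lebesgue measure and all nondegenerate normal and lognormal laws have $\kappa=0$.

The weighted problem is the one that arises in the selection of option portfolios, where $\mu$ is the joint law of $n$ asset prices. The case $p=2$ is studied in \cite{GM}, and \cite[Section 4]{GMZ} suggests that a weight changes little for general $p$. The closest earlier result is due to Mayerhofer \cite[Theorem 3.1]{May}. For a strictly positive density $w$, he derives the bound under the assumption
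\begin{equation}\label{eq:may}
w_iw_i^c/w\in\cL^p(\mu),\qquad 1\le i\le n,
\end{equation}
where $w_i$ and $w_i^c$ are the densities of $\xi_i$ and of the remaining coordinates. For sharpness and uniqueness he also assumes the \emph{Smirnov property}: integrable potentials whose sum lies in $\cL^q$ lie in $\cL^q$ themselves. He leaves open whether correlated normal laws have this property \cite[Remark 2.8]{May}, and conjectures that uniqueness fails for some strictly positive density violating \eqref{eq:may} \cite[Remark 3.3]{May}.

We show that, for strictly positive densities, the sharp bound needs neither assumption if the solution of least energy is used. Normal laws do have the Smirnov property. The conjecture is false for $n=2$ and true for every $n\ge3$, where uniqueness can fail even under \eqref{eq:may}.

Solvability for all data amounts to closedness of a sum of marginal subspaces. Known sufficient conditions for closedness include compactness of the pairwise conditional expectations when $p=2$ \cite{BF}, which forces $\kappa=0$, and the conditions of Feshchenko \cite{Fes}. Uniqueness raises a separate difficulty, because the potentials of a solution are not known to be integrable in advance. One estimate, Lemma \ref{lem:tail}, deals with both questions.

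Section \ref{sec:bounds} sets up the equations, treats arbitrary positive weights in Theorem \ref{th:positive}, and proves the main result, Theorem \ref{th:main}. Section \ref{sec:two} settles the bivariate case, and Section \ref{sec:sharp} shows that the threshold is sharp. Section \ref{sec:ex} applies the results to standard distributions, and Section \ref{sec:prob} interprets them for option portfolios.

\section{Weighted $\cL^p$-bounds}\label{sec:bounds}

Let $n\ge2$, and let $\mu$ be a probability measure on $X_1\times\dots\times X_n$, where each $X_i$ is a Borel subset of a Euclidean space. Write $\E$ for expectation under $\mu$, write $\mu_i$ and $\mu_{ij}$ for the laws of $\xi_i$ and $(\xi_i,\xi_j)$, and let $\xi_i^c$ be the vector of all coordinates but $\xi_i$. We call $\mu$ a \emph{positive weight} if it is equivalent to $\mu_1\otimes\dots\otimes\mu_n$. Every strictly positive density on a product of intervals is of this kind. The \emph{marginals} of $g\in\cL^1(\mu)$ are $g_i(\xi_i)=\E[g\mid\xi_i]$. If $\mu$ has density $w$, this means $g_iw_i=\int gw\,d\xi_i^c$.

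For a tuple $f=(f_1,\dots,f_n)$ of real measurable functions, identified up to null sets, put $\overline f(\xi)=\sum_if_i(\xi_i)$. Let $\mathcal P^q=\prod_i\cL^q(\mu_i)$ and
\[
S:\mathcal P^q\to\cL^q(\mu),\qquad Sf=\overline f.
\]
The adjoint $S^*:\cL^p(\mu)\to\mathcal P^p$ maps a function to its marginals. We distinguish three subspaces of $\cL^q(\mu)$:
\[
\mathcal S=S(\mathcal P^q),\qquad \mathcal H=\text{closure of }\mathcal S,\qquad
\mathcal A=\{\overline f:\ f_i\text{ measurable}\}\cap\cL^q(\mu).
\]
Finally, $\mathcal Z$ denotes the space of measurable tuples with $\overline f=0$ almost everywhere. For a positive weight, Fubini's theorem shows that $\mathcal Z$ consists of the tuples of constants with sum zero.

\subsection{Heuristic Derivation}

Put $J(x)=\sign(x)|x|^{q-1}$. Attach a multiplier $\Phi_i$ to the constraint $\E[h\mid\xi_i]=g_i$, and minimise $\frac1p|h|^p-h\overline\Phi$ pointwise. This gives $h=J(\overline\Phi)$, and the constraints become
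\begin{equation}\label{eq:system}
\E\big[J(\overline\Phi)\mid\xi_i\big]=g_i(\xi_i),\qquad 1\le i\le n.
\end{equation}
Throughout, a \emph{solution} is a measurable tuple $\Phi$ that satisfies \eqref{eq:system} and has finite \emph{energy} $\int|\overline\Phi|^qd\mu$. No integrability is required of the individual $\Phi_i$. When they are integrable, they can be normalised as in \cite{GMZ} by
\begin{equation}\label{eq:norm}
\int\Phi_i\,d\mu_i=0,\qquad 2\le i\le n.
\end{equation}
Data $(g_i)\in\mathcal P^p$ are \emph{compatible} if they annihilate $\ker S$, as the marginals of any $g\in\cL^p(\mu)$ do. For a positive weight, this just says that the $g_i$ have equal means. The system is \emph{well posed} if, for all compatible data, a solution exists and all solutions have the same sum $\overline\Phi$.

What can go wrong is cancellation between large potentials. The cheapest way to cancel a value $x$ of one potential is to give each of the others the value $-x/(n-1)$, and the $q$-th powers of these values add up to $(n-1)^{1-q}|x|^q$. In the tails, however, the smaller potentials contribute on average at most $\kappa$ times as much as the largest one. Cancellation should therefore be impossible if $\kappa<(n-1)^{1-q}$, which is \eqref{eq:threshold}.

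\subsection{Main result}

The first two lemmas are standard convex duality and hold for every $\mu$.

\begin{lemma}\label{lem:dual}
Let $g\in\cL^p(\mu)$. Each coset $F+\mathcal H$, with $F\in\cL^q(\mu)$, contains exactly one $U$ such that $J(U)$ has the same marginals as $g$. For the coset $\mathcal H$ itself,
$\int|g|^pd\mu\ge\int|U|^qd\mu$, with equality if and only if $g=J(U)$.
\end{lemma}

\begin{proof}
The functional $U\mapsto\frac1q\int|U|^qd\mu-\int gU\,d\mu$ is continuous, strictly convex and coercive on the reflexive space $\cL^q(\mu)$. It thus has a unique minimiser on the closed affine subspace $F+\mathcal H$. The minimiser is characterised by $\int(J(U)-g)V\,d\mu=0$ for all $V\in\mathcal H$, that is, by $S^*J(U)=S^*g$. If $U\in\mathcal H$, the choice $V=U$ and Young's inequality give
\[
\int|U|^qd\mu=\int gU\,d\mu\le\frac1p\int|g|^pd\mu+\frac1q\int|U|^qd\mu,
\]
with equality exactly when $g=J(U)$.
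\end{proof}

\begin{lemma}\label{lem:wp}
The system \eqref{eq:system} is well posed if and only if $\mathcal S=\mathcal H=\mathcal A$.
\end{lemma}

\begin{proof}
By the closed range theorem, $\mathcal S=\mathcal H$ if and only if the range of $S^*$ consists of all compatible data. If the three spaces coincide, Lemma \ref{lem:dual} with $F=0$ therefore gives well-posedness. Conversely, suppose that the system is well posed. All compatible data are then of the form $S^*J(\overline\Phi)$, so $\mathcal H=\mathcal S\subset\mathcal A$. By Lemma \ref{lem:dual}, each coset of $\mathcal H$ in $\mathcal A$ contains the sum of a solution with zero data. Hence there is only one coset.
\end{proof}

For positive weights, Lemma \ref{lem:dual} describes all solutions. The only further ingredient is the classical fact that, under a product measure, almost everywhere limits of additive functions are additive (cf.\ \cite{BL,RT}).

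\begin{theorem}\label{th:positive}
Let $\mu$ be any positive weight and $g\in\cL^p(\mu)$, and take the marginals of $g$ as data in \eqref{eq:system}.
\begin{enumerate}
\item There is a solution $\Phi$ of least energy, unique up to constants with sum zero. It satisfies \eqref{eq:bound}, with equality if and only if $g=J(\overline\Phi)$.
\item We have $\mathcal H\subset\mathcal A$. If $\mathcal H=\mathcal A$, there are no other solutions. Otherwise there are solutions of arbitrarily large energy, so that \eqref{eq:bound} fails for some solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi=\bigotimes_i\mu_i$, and let $(\xi_i,\eta_i^c)$ denote the point $\eta$ with its $i$-th coordinate replaced by $\xi_i$. Each $F\in\mathcal A$ satisfies
\begin{equation}\label{eq:additive}
F(\xi)=\sum_{i=1}^nF(\xi_i,\eta_i^c)-(n-1)F(\eta)\qquad\text{for $\pi\otimes\pi$-almost all }(\xi,\eta).
\end{equation}
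A convergent sequence in $\cL^q(\mu)$ has a subsequence that converges $\pi$-almost everywhere, and every argument of $F$ in \eqref{eq:additive} has law $\pi$. So \eqref{eq:additive} passes to limits, and fixing a suitable $\eta$ shows that the limit is additive. Thus $\mathcal A$ is closed and contains $\mathcal H$.

By Lemma \ref{lem:dual}, each coset of $\mathcal H$ in $\mathcal A$ contains exactly one sum of a solution. Let $\overline\Phi$ be the one in $\mathcal H$. The lemma gives \eqref{eq:bound} and its equality case. If $\Psi$ is any solution, the same statement for $J(\overline\Psi)$ in place of $g$ shows that $\Psi$ has larger energy unless $\overline\Psi=\overline\Phi$. Finally, if $F\in\mathcal A\setminus\mathcal H$, the sum lying in $tF+\mathcal H$ has norm at least $|t|\operatorname{dist}(F,\mathcal H)$, which is unbounded in $t$.
\end{proof}

\begin{remark}
Theorem \ref{th:positive} contains the existence, sharpness and uniqueness statements of \cite[Theorem 3.1]{May}. Indeed, under \eqref{eq:may}, H\"older's inequality makes each $\overline f\in\mathcal A$ integrable against $w_iw_i^c$, so $f_i\in\cL^1(\mu_i)$. The Smirnov property then gives $\mathcal A=\mathcal S$, and hence $\mathcal A=\mathcal H$.
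\end{remark}

The next lemma is the key estimate. Comparing the largest summand with all the others is an idea familiar from restricted isometry bounds for expander graphs \cite{BGIKS,AGR}. Here the expansion is only available for rare events, and a truncation removes the need for any a priori integrability.

\begin{lemma}\label{lem:tail}
Let $\mu$ be any probability measure satisfying \eqref{eq:threshold}. There are $\delta,C>0$ with the following property. If $f$ is a measurable tuple and $t\ge0$ satisfies $\sum_i\mu_i(|f_i|>t)\le\delta$, then
\[
\Big\|\max_{i}|f_i(\xi_i)|\Big\|_q\le C\big(\|\overline f\|_q+t\big).
\]
In particular, $\overline f\in\cL^q(\mu)$ implies $f\in\mathcal P^q$.
\end{lemma}

\begin{proof}
Choose $\beta>\kappa$ such that
\[
\alpha:=(n-1)^{1/p}\beta^{1/q}=\big((n-1)\beta^{p-1}\big)^{1/p}<1,
\]
and choose $\delta$ such that the supremum in \eqref{eq:kappa} is at most $\beta$. Let $M_1\ge\dots\ge M_n$ be the numbers $|f_i(\xi_i)|$ in decreasing order. For $s\ge t$, the events $E_i=\{|f_i(\xi_i)|>s\}$ have union $\{M_1>s\}$, and $\sum_j\mu(M_j>s)=\sum_i\mu(E_i)\le\delta$. Therefore
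\[
\sum_{j=2}^n\mu(M_j>s)\le\beta\,\mu(M_1>s),\qquad s\ge t.
\]
For $s<t$ the left side is at most $n-1$. Integrating against $qs^{q-1}ds$ over $(0,R)$ yields
\begin{equation}\label{eq:layer}
\sum_{j=2}^n\E(M_j\wedge R)^q\le(n-1)t^q+\beta\,\E(M_1\wedge R)^q.
\end{equation}
By the triangle inequality, $M_1\le|\overline f|+M_2+\dots+M_n$. Since $x\mapsto x\wedge R$ is nondecreasing and subadditive on $[0,\infty)$, H\"older's inequality gives
\[
M_1\wedge R\le|\overline f|+\sum_{j=2}^nM_j\wedge R\le|\overline f|+(n-1)^{1/p}\Big(\sum_{j=2}^n(M_j\wedge R)^q\Big)^{1/q}.
\]
Taking norms and using \eqref{eq:layer}, we obtain
\[
\|M_1\wedge R\|_q\le\|\overline f\|_q+(n-1)t+\alpha\|M_1\wedge R\|_q.
\]
The last term is finite and can be moved to the left. Letting $R\to\infty$ proves the estimate. An admissible $t$ always exists, because the $f_i$ are real-valued.
\end{proof}

\begin{theorem}\label{th:main}
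Let $1<p<\infty$ and $n\ge2$. Suppose that $\mu_{ij}\ll\mu_i\otimes\mu_j$ for $i\ne j$, as is the case whenever $\mu$ has a Lebesgue density, and that $(n-1)\kappa^{p-1}<1$.
\begin{enumerate}
\item The system \eqref{eq:system} is well posed, and all its solutions lie in $\mathcal P^q$. They are unique modulo $\mathcal Z$, which is finite-dimensional. For a positive weight and compatible data, exactly one solution satisfies \eqref{eq:norm}.
\item Every $g\in\cL^p(\mu)$ satisfies \eqref{eq:bound}, where $\Phi$ is any solution whose data are the marginals of $g$. Equality holds if and only if $g=\sign(\overline\Phi)|\overline\Phi|^{1/(p-1)}$.
\item There is $C=C(\mu,p)$ such that, for all compatible data,
\[
\frac1n\sum_{i=1}^n\int|g_i|^pd\mu_i\le\int|\overline\Phi|^qd\mu\le C\sum_{i=1}^n\int|g_i|^pd\mu_i .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:tail}, $\mathcal A=\mathcal S$, $\mathcal Z=\ker S$, and all solutions lie in $\mathcal P^q$. We show next that $S$ has closed range and finite-dimensional kernel.

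For $i\ne j$, define $T_{ij}:\cL^q(\mu_j)\to\cL^1(\mu_i)$ by $T_{ij}u=\E[u(\xi_j)\mid\xi_i]$. This is the integral operator with kernel $c=d\mu_{ij}/d(\mu_i\otimes\mu_j)$. The operator $T^R_{ij}$ with kernel $c1_{\{c\le R\}}$ maps weakly null sequences to uniformly bounded sequences that tend to zero pointwise. It is therefore compact, by dominated convergence and the reflexivity of $\cL^q$. Moreover,
\[
\|(T_{ij}-T_{ij}^R)u\|_1\le\int_{\{c>R\}}|u(\xi_j)|\,d\mu_{ij}\le\mu_{ij}(c>R)^{1/p}\,\|u\|_q .
\]
Letting $R\to\infty$ shows that $T_{ij}$ is compact.

For $f\in\mathcal P^q$, Markov's inequality allows the choice $t=\delta^{-1}\sum_i\|f_i\|_1$ in Lemma \ref{lem:tail}. As $f_i=\E[Sf\mid\xi_i]-\sum_{j\ne i}T_{ij}f_j$, it follows that
\[
\sum_{i=1}^n\|f_i\|_q\le C'\Big(\|Sf\|_q+\sum_{i\ne j}\|T_{ij}f_j\|_1\Big).
\]
Thus any bounded sequence in $\mathcal P^q$ whose image under $S$ converges has a convergent subsequence. This implies that $\ker S$ is finite-dimensional and that $\mathcal S$ is closed (Peetre's lemma).

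We now have $\mathcal S=\mathcal H=\mathcal A$, so Lemma \ref{lem:wp} gives well-posedness. For a positive weight, \eqref{eq:norm} fixes the free constants, which completes part 1. The sum of every solution lies in $\mathcal H$, so part 2 follows from Lemma \ref{lem:dual}. In part 3, the first inequality is Jensen's inequality applied to \eqref{eq:system}. For the second, $S^*$ maps onto the closed subspace of compatible data. By the open mapping theorem, such data are the marginals of some $g$ with $\|g\|_p^p\le C\sum_i\|g_i\|_p^p$, and part 2 concludes the proof.
\end{proof}

\begin{remark}
For Lebesgue measure on $[0,1]^n$ we have $\kappa=0$, and Theorem \ref{th:main} recovers \cite[Theorem 2.5]{GMZ}. If $0<\kappa<1$, condition \eqref{eq:threshold} reads $p>1+\log(n-1)/\log(1/\kappa)$. In the linear case $p=2$, it reads $\kappa<1/(n-1)$.
\end{remark}

\subsection{The bivariate case}\label{sec:two}

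For $n=2$, condition \eqref{eq:threshold} becomes $\kappa<1$, whatever the value of $p$, and the expression maximised in \eqref{eq:kappa} is
\begin{equation}\label{eq:two}
\frac{\mu(E_1\cap E_2)}{\mu(E_1\cup E_2)}=1-\frac{\mu(E_1\triangle E_2)}{\mu(E_1\cup E_2)}.
\end{equation}

\begin{theorem}\label{th:two}
Let $n=2$ and $1<p<\infty$.
\begin{enumerate}
\item For every $\mu$, any two solutions with the same data have the same sum.
\item For a positive weight, the system is well posed if and only if $\kappa<1$.
\item There is a strictly positive density on $(0,1]^2$ with $\kappa=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi,\Psi$ be solutions with the same data, and put $u_i=\Phi_i-\Psi_i$. The function $J(\overline\Phi)-J(\overline\Psi)$ has zero marginals, so
\[
\int\big(J(\overline\Phi)-J(\overline\Psi)\big)\big(\arctan u_1(\xi_1)+\arctan u_2(\xi_2)\big)\,d\mu=0.
\]
Both factors have the sign of $u_1+u_2$. Hence $u_1+u_2=0$ almost everywhere, which proves part 1.

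In part 2, sufficiency follows from Theorem \ref{th:main}. Conversely, if the system is well posed, then $S$ has closed range, and so
\[
\inf_{c\in\mathbb R}\big(\|f_1-c\|_q^q+\|f_2+c\|_q^q\big)\le C\|\overline f\|_q^q,\qquad f\in\mathcal P^q .
\]
Take $f_1(\xi_1)=1_{E_1}$ and $f_2(\xi_2)=-1_{E_2}$, where $\mu(E_i)\le1/2$. For every $c$ we have $\|1_{E_i}-c\|_q^q\ge2^{-q}\mu(E_i)$. Thus $\mu(E_1\cup E_2)\le2^qC\mu(E_1\triangle E_2)$, and $\kappa<1$ by \eqref{eq:two}.

For part 3, let $I_k=(2^{-k},2^{1-k}]$ and $w(\xi)=2\xi_1\xi_2+\sum_{k\ge1}2^{k-1}1_{I_k\times I_k}(\xi)$. The events $E_i=\{\xi_i\in I_k\}$ satisfy $\mu(E_1\cap E_2)\ge2^{-k-1}$ and $\mu(E_1\triangle E_2)=O(4^{-k})$, so $\kappa=1$.
\end{proof}

For $p=2$, part 2 is a Cheeger-type criterion for a spectral gap, in the spirit of \cite{LS,Mic}. Part 1 is related to an observation of Simons \cite{Sim}: the expectation of a sum of two random variables, when it exists, depends only on their marginal laws, whereas this is false for three. The construction below is a quantitative form of the latter phenomenon.

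\subsection{Sharpness of the Threshold}\label{sec:sharp}

\begin{theorem}\label{th:sharp}
Let $n\ge3$ and $1<p<\infty$. There is a strictly positive density $w$ on $[0,1)^n$, with uniform one-dimensional marginals, such that $(n-1)\kappa^{p-1}=1$ and the following holds. For every $g\in\cL^p(\mu)$, the equations \eqref{eq:system}--\eqref{eq:norm}, with the marginals of $g$ as data, have solutions of arbitrarily large energy, whose potentials lie in $\cL^r$ for all $1\le r<q$. The density can be chosen to satisfy \eqref{eq:may}, and it can also be chosen to violate it.
\end{theorem}

\begin{proof}
\emph{Step 1: the density.} Put $d=n-1\ge2$ and $m_k=(k+1)^qd^{-kq}$ for $k\ge0$. For $k\ge1$, let $z_{k,i}\in\mathbb N_0^n$ have $i$-th entry $k$ and all other entries $k-1$. These points are distinct. Let $\nu$ be the finite measure with mass $m_0=1$ at the origin and mass $m_k$ at each $z_{k,i}$. Each one-dimensional marginal of $\nu$ gives mass $a_k=m_k+dm_{k+1}$ to $k$.

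To obtain a positive weight, we add a small background measure. Let $\nu_B$ be the marginal of $\nu$ on a set $B$ of coordinates, and put
\[
\lambda=\sum_{P}\bigotimes_{B\in P}\nu_B,\qquad W(k_1,\dots,k_n)=\sum_{i=1}^nd^{k_i},
\]
where $P$ runs over the partitions of $\{1,\dots,n\}$. The finite measure $\lambda$ charges every point and dominates $\nu$. Its one-dimensional marginals are a constant multiple of $(a_k)$, so $\int W\,d\lambda<\infty$. Let
\[
u=W^{1-q}\qquad\text{or}\qquad u=W^{1-q}e^{-W},
\]
and let $\widehat\mu=(\nu+u\lambda)/N$, where $N$ normalises the mass to one. By symmetry, all one-dimensional marginals of $\widehat\mu$ equal one sequence $(b_k)$. As $u\le d^{k(1-q)}$ wherever some coordinate equals $k$, we have $Nb_k=a_k(1+o(1))$. Consequently,
\begin{equation}\label{eq:theta}
\lim_{k\to\infty}\frac{m_k}{Nb_k}=\theta:=\frac1{1+d^{1-q}} .
\end{equation}
Divide $[0,1)$ into consecutive intervals $I_k$ of length $b_k$, and let $\mu$ spread the mass $\widehat\mu(k_1,\dots,k_n)$ uniformly over the cell $I_{k_1}\times\dots\times I_{k_n}$. Its density $w$ is strictly positive and has uniform marginals. Denote by $Q_0$ and $Q_{k,i}$ the cells of the origin and of $z_{k,i}$.

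\emph{Step 2: $\kappa\le d^{1-q}$.} Fix $0<\theta'<\theta$. For $L\in\mathbb N$, put
\[
D=(I_0\cup\dots\cup I_L)^n,\qquad F_i=D\cup\bigcup_{k\ge1}Q_{k,i}.
\]
The conditional probability $\mu(F_i\mid\xi_i)$ is constant on each $I_k$. By \eqref{eq:theta}, it is at least $\theta'$ for all $k$ outside a finite set that does not depend on $L$. For each of the remaining $k$, it tends to one as $L\to\infty$. We can thus fix $L$ so that $\mu(F_i\mid\xi_i)\ge\theta'$ everywhere, for all $i$.

For $i\ne j$ we have $F_i\cap F_j=D$, and $w$ is bounded on $D$ by some constant $K$. Let $E_i\in\sigma(\xi_i)$ and $s=\sum_i\mu(E_i)$. Since the marginals are uniform, $\mu(E_i\cap E_j\cap D)\le K\mu(E_i)\mu(E_j)$. Bonferroni's inequality gives
\[
\mu\Big(\bigcup_iE_i\Big)\ge\sum_i\mu(E_i\cap F_i)-\sum_{i<j}\mu(E_i\cap E_j\cap D)\ge\theta's-Ks^2.
\]
Hence $1+\kappa\le1/\theta'$. Letting $\theta'\uparrow\theta$ yields $\kappa\le d^{1-q}$, that is, $(n-1)\kappa^{p-1}\le1$.

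\emph{Step 3: $\mathcal A\ne\mathcal H$.} Let $f=(-d)^k$ on $I_k$, and let $\Theta(\xi)=\sum_if(\xi_i)$. Then $\Theta=n$ on $Q_0$, while $\Theta=(-d)^k+d(-d)^{k-1}=0$ on every $Q_{k,i}$. Since $|\Theta|\le W$ on each cell,
\[
N\int|\Theta|^qd\mu\le n^q+\int W\,d\lambda<\infty,
\]
so $\Theta\in\mathcal A$. Define $\phi=1/\mu(Q_0)$ on $Q_0$, $\phi=(-d)^{-k}/\mu(Q_{k,i})$ on $Q_{k,i}$, and $\phi=0$ elsewhere. Using $q(p-1)=p$, we find
\[
\int|\phi|^pd\mu\le nN^{p-1}\sum_{k\ge0}d^{-kp}m_k^{1-p}=nN^{p-1}\sum_{k\ge0}(k+1)^{-p}<\infty.
\]
On $I_k$, each marginal of $\phi$ equals $b_k^{-1}\big((-d)^{-k}+d(-d)^{-k-1}\big)=0$. Thus $\phi$ annihilates $\mathcal H$. But $\int\phi\,\Theta\,d\mu=n$, so $\Theta\notin\mathcal H$.

By Theorem \ref{th:positive}, every $g\in\cL^p(\mu)$ now admits solutions of arbitrarily large energy. Theorem \ref{th:main} then rules out $(n-1)\kappa^{p-1}<1$, so equality holds in Step 2. If $1<r<q$, the conjugate exponent $r'$ exceeds $p$, and $\kappa<1$ gives $(n-1)\kappa^{r'-1}<1$. Lemma \ref{lem:tail}, applied with $r$ in place of $q$, shows that the potentials of every solution lie in $\cL^r$. In particular, they can be normalised by \eqref{eq:norm}.

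\emph{Step 4: condition \eqref{eq:may}.} Let $\sigma_i$ be the product of the marginal of $\widehat\mu$ on coordinate $i$ and its marginal on the other coordinates. Then
\begin{equation}\label{eq:ratio}
\int(w_iw_i^c/w)^p\,d\mu=\sum_{z\in\mathbb N_0^n}\sigma_i(z)^p\,\widehat\mu(z)^{1-p}.
\end{equation}
Applying the same operation to a summand of $\lambda$ gives a constant multiple of a summand of $\lambda$. Since $\widehat\mu\le2\lambda/N$, it follows that $\sigma_i\le C\lambda$. For $u=W^{1-q}$, the sum \eqref{eq:ratio} is therefore at most a constant times $\int u^{1-p}d\lambda=\int W\,d\lambda<\infty$. For $u=W^{1-q}e^{-W}$, the points $z=(k,0,\dots,0)$ with $k\ge2$ satisfy $\widehat\mu(z)\le Ce^{-d^k}$ and $\sigma_1(z)\ge m_k/N^2$, so the sum diverges.
\end{proof}

\section{Examples}\label{sec:ex}

The coefficient $\kappa$ is unchanged by strictly monotone transformations of the individual coordinates, and it can be estimated from the bivariate laws. If $\kappa_{ij}$ denotes the coefficient of $\mu_{ij}$, then \eqref{eq:two} gives $\mu(E_i\cap E_j)\le\big(\frac{\kappa_{ij}}{1+\kappa_{ij}}+o(1)\big)\big(\mu(E_i)+\mu(E_j)\big)$ for rare events. By Bonferroni's inequality,
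\begin{equation}\label{eq:pairs}
\frac{\kappa}{1+\kappa}\le\max_i\sum_{j\ne i}\frac{\kappa_{ij}}{1+\kappa_{ij}}.
\end{equation}

\begin{corollary}\label{cor:compact}
Suppose that, for all $i\ne j$, $\mu_{ij}\ll\mu_i\otimes\mu_j$ and the conditional expectation $T_{ij}$ is compact from $\cL^2(\mu_j)$ to $\cL^2(\mu_i)$. Then $\kappa=0$, and the conclusions of Theorem \ref{th:main} and the Smirnov property hold for every $1<p<\infty$.
\end{corollary}

\begin{proof}
The unit vectors $1_{E_j}/\sqrt{\mu(E_j)}$ tend weakly to zero as $\mu(E_j)\to0$. By compactness, $\mu(E_i\cap E_j)=o\big(\sqrt{\mu(E_i)\mu(E_j)}\big)$, so $\kappa_{ij}=0$. Now apply \eqref{eq:pairs}, Theorem \ref{th:main} and Lemma \ref{lem:tail}.
\end{proof}

For a normal pair with correlation $\rho\in(-1,1)$, the operator $T_{ij}$ has singular values $|\rho|^k$, $k\ge0$. The corollary thus covers all nondegenerate normal and lognormal laws, and answers the question in \cite[Remark 2.8]{May}. It also covers the finite mixtures of product densities in \cite[Lemma 2.4]{May}, for which $T_{ij}$ has finite rank.

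Some weights with strong tail dependence can be treated by grouping the coordinates into two blocks.

\begin{corollary}\label{cor:block}
Let $\mu$ be a positive weight. Suppose that there is $c>0$ such that, for all $i$,
\begin{equation}\label{eq:block}
\mu(E\triangle F)\ge c\,\mu(E)(1-\mu(E)),\qquad E\in\sigma(\xi_i),\ F\in\sigma(\xi_i^c).
\end{equation}
Then the conclusions of Theorem \ref{th:main} hold for every $1<p<\infty$. Condition \eqref{eq:block} is satisfied in each of the following cases.
\begin{enumerate}
\item For each $i$, $\mu\ge\varepsilon\,\mu_i\otimes\nu^i$ for some $\varepsilon>0$ and some probability measure $\nu^i$ on the other coordinates.
\item $\mu$ is the law of $e^YG$, where $G$ is a centred nondegenerate normal vector and $Y$ is an independent real random variable with a log-concave density.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\mu(E)\le1/2$, then \eqref{eq:block} gives $\mu(E\cup F)\le\mu(E)+\mu(E\triangle F)\le(1+2/c)\mu(E\triangle F)$. By \eqref{eq:two}, the pair $(\xi_i,\xi_i^c)$ has coefficient less than one. Lemma \ref{lem:tail}, applied to the two summands $f_i$ and $\sum_{j\ne i}f_j$, shows that $\overline f\in\cL^q(\mu)$ implies $f_i\in\cL^q(\mu_i)$. Thus $\mathcal A=\mathcal S$, and Theorem \ref{th:positive} gives $\mathcal S=\mathcal H=\mathcal A$. The last paragraph of the proof of Theorem \ref{th:main} now applies.

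In case 1, the events $E$ and $F$ are independent under $\mu_i\otimes\nu^i$, so $\mu(E\triangle F)\ge\varepsilon\min\{\mu(E),1-\mu(E)\}$.

In case 2, we may assume that $\Var G_i=1$. Let $E=\{\xi_i\in A\}$ and $a(y)=\mathbb P(e^yG_i\in A)$. Differentiating the normal density gives $a'(y)=\operatorname{Cov}\big(1_A(e^yG_i),G_i^2\big)$, whence $(a')^2\le2a(1-a)$. A log-concave law satisfies a Poincar\'e inequality $\Var a(Y)\le C_Y\E\,a'(Y)^2$ \cite{Bob}. Therefore
\[
\mu(E)(1-\mu(E))=\E\big[a(Y)(1-a(Y))\big]+\Var a(Y)\le(1+2C_Y)\,\E\big[a(Y)(1-a(Y))\big].
\]
Let $R_i<1$ be the multiple correlation of $G_i$ with $G_i^c$. Gebelein's inequality \cite{Geb} states that $\Var\E[v(G_i)\mid G_i^c]\le R_i^2\Var v(G_i)$ for square-integrable $v(G_i)$. Applied for fixed $Y$, it yields
\[
\mathbb P(E\triangle F\mid Y)=\E\big[(1_E-1_F)^2\mid Y\big]\ge(1-R_i^2)\,a(Y)(1-a(Y)).
\]
Taking expectations proves \eqref{eq:block}.
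\end{proof}

Case 1 includes the bounded likelihood ratios of \cite[Lemma 2.7]{May}. Case 2 includes the multivariate Student, Cauchy and symmetric variance-gamma laws.

\begin{remark}
For $n\ge3$, \eqref{eq:threshold} is the best possible condition on $\kappa$, but it is not necessary for an individual weight. With $I_k=(2^{-k},2^{1-k}]$ and $0<\varepsilon<1$, the density $\varepsilon+(1-\varepsilon)\sum_{k\ge1}2^{k(n-1)}1_{I_k^n}$ falls under case 1. Yet it has $1+\kappa\ge n/(1+(n-1)\varepsilon)$, so $\kappa$ is close to $n-1$ for small $\varepsilon$.
\end{remark}

\section{Probabilistic Implications}\label{sec:prob}

In the market of \cite{GM,GMZ}, the coordinates are asset prices at maturity and $g$ is a stochastic discount factor, which may change sign. Its marginals are fixed by the prices of options on single assets. An element of $\mathcal A$ is the payoff of a portfolio with one European claim on each asset, subject only to the requirement that the total payoff have a finite $q$-th moment.

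For a positive weight, the Hahn--Banach theorem shows that $\mathcal A=\mathcal H$ exactly when the price $\E[gF]$ of every $F\in\mathcal A$ depends only on the marginals of $g\in\cL^p(\mu)$. By Theorem \ref{th:positive}, uniqueness for the integral equations is thus a law of one price for such portfolios. With two assets this law always holds. Under \eqref{eq:threshold} it holds for any number of assets, because each leg of the portfolio then has a finite $q$-th moment and can be priced separately. On the threshold, with three or more assets, it can fail. In the proof of Theorem \ref{th:sharp}, the discount factors $g$ and $g+\phi$ agree on all single-asset claims in $\cL^q$, but their prices for the portfolio $\Theta$ differ by $n$.

\end{document}
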